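# Volume Computation with an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** An improper linear optimization oracle competes with a set $\mathcal K^*$ but may answer from a different set $\mathcal K$. Approximation algorithms are the main examples. Hazan, Hu, Li and Li showed that such an oracle suffices for online learning. We show that it also suffices for computing volumes: in randomized polynomial time one can find a number that lies, up to a factor $e^{\pm\epsilon}$, between the volumes of the two convex hulls, however far apart they are. In particular, an $\alpha$-approximation algorithm for linear maximization over a convex body in $\mathbb R^d$ gives an $e^{\epsilon}\alpha^d$-approximation of its volume, and the factor $\alpha^d$ is optimal. The proof uses no mixing-time bound. If the oracle reports only approximate optimal values, exponentially many calls are needed.

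## 1 Introduction

Much of algorithmic convex geometry can be built on a single primitive, linear optimization. It yields separation (Grötschel et al., 1988), online learning (Kalai and Vempala, 2005) and, through random walks, volume computation (Dyer et al., 1991). For many bodies, such as the polytopes of Set Packing and Max Cut, this primitive is NP-hard and only an approximation algorithm is available.

Online learning survives the change. Following Kakade et al. (2009) and Garber (2017), Hazan et al. (2018) obtained $O(\sqrt T)$ regret from an *improper* oracle, which returns a point of $\mathcal K$ at least as good as every point of $\mathcal K^*$. One of their algorithms, continuous multiplicative weights, would ordinarily integrate a log-linear weight over $\mathcal K^*$. They integrate over a superset instead, and trim it by one cutting plane at a time. This is enough for regret, but it leaves open whether the integral itself is accessible:

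> *Given an improper oracle, can one efficiently compute a number between the volumes of the convex hulls of $\mathcal K^*$ and $\mathcal K$?*

We have not found this question in the literature, and neither standard tool answers it. A polynomial number of deterministic queries leaves the volume uncertain by a factor $d^{\Omega(d)}$, even with an exact oracle (Bárány and Füredi, 1987). Random walks overcome this barrier, but they need a membership test for one convex body. An improper oracle gives only a test whose accepted set lies somewhere between the two bodies, and that set need not be convex.

### 1.1 Our Results

The answer is yes (Theorem 5.4). Table 1 shows the consequence for approximation algorithms.

**Table 1.** Polynomial-time volume estimation from an $\alpha$-approximation oracle.

| Method | Range of $\alpha$ | Approximation factor |
|---|---|---|
| Rounding (Grötschel et al., 1988) | any | $d^{O(d)}\alpha^d$ |
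| Random walks (Dyer et al., 1991, and successors) | $1+1/\mathrm{poly}(d/\epsilon)$ | $e^\epsilon$ |
| Corollary 5.5 | any | $e^\epsilon\alpha^d$ |
| Limit for any number of calls | any | $\alpha^d$ |

The result has several further features.

- The two sets may be arbitrarily far apart. The algorithm does not know $\alpha$, and its running time does not depend on it.
- It covers the log-linear weights of continuous multiplicative weights. For Gaussian measure it also covers oracles that accept queries only from a convex cone (Theorem 5.2).
- The solutions returned by the oracle are essential. With approximate values alone, no factor $M^d$ can be reached in subexponentially many calls, for any constants $\alpha,M>1$ (Theorem 6.1).

The polynomial has enormous degree, more than $3000$ in our analysis. The contribution is polynomial solvability with the optimal guarantee, and we make no claim of practicality.

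### 1.2 Our Techniques

We reduce the problem to estimating $-\log\mathbb E e^{-\psi(G)}$, where $G$ is Gaussian, $\psi$ is convex, and the oracle returns affine functions that lie below $\psi$ but need not touch it. This quantity is the optimal cost of steering a Brownian motion. Every drift bounds the cost from above, and every random affine minorant bounds it from below. The two bounds meet when the drift is minus the conditional expectation of the slope that the oracle returns at the endpoint.

We look for such a drift by Picard iteration, estimating the conditional expectations by multilevel Monte Carlo. The usual analysis needs successive iterates to approach each other. Here they need not, since the oracle may be discontinuous and inconsistent.

The main observation is that their disagreement is useful. After Gaussian smoothing at variance $t$, the dual problem is $t$-strongly convex, so averaging slopes that disagree improves the lower bound. Over a time interval of length $t/100$, the improvement pays for all the Monte Carlo error caused by the disagreement.

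This turns an oracle at variance $t$ into one at variance $1.01t$, with a constant-factor increase in cost and error. Logarithmically many such steps suffice, so the total overhead is polynomial.

### 1.3 Related Work

Running cutting-plane methods against an approximation algorithm goes back to Grötschel et al. (1988) and Carr and Vempala (2002). Our Lemma 5.1 is a version of the separation-or-decomposition oracle of Garber (2017) and Hazan et al. (2018). Our rounding step is the barycentric spanner construction of Awerbuch and Kleinberg (2004).

Random walks tolerate some departure from convexity. They handle nearly log-concave densities (Applegate and Kannan, 1991; Belloni et al., 2015) and membership oracles that err between two nearly equal bodies (Hopkins et al., 2023). They also handle star-shaped sets whose kernel has an inverse-polynomial share of the volume (Chandrasekaran et al., 2010). In our setting the region of uncertainty may be exponentially larger than the inner body.

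The control formula is due to Boué and Dupuis (1998); see Lehec (2013) for its relation to Föllmer's drift. The dual bound is an instance of the duality of Bismut (1973). Multilevel Picard iteration was introduced by E et al. (2016), building on work of Heinrich and Giles, for equations with Lipschitz nonlinearities.

The closest precedent for our recursion is Huang et al. (2024). They recurse over short segments of a diffusion and obtain a quasi-polynomial sampler for smooth densities, using exact gradients. Paying for the movement of iterates with negative quadratic terms is familiar from optimistic online learning (Rakhlin and Sridharan, 2013). Our new ingredient is a guarantee, Definition 4.3, that charges sampling variance to a negative duality gap and is preserved from one scale to the next.

## 2 Preliminaries

Write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\mathrm{CH}$ for convex hull and $\Pi_S$ for Euclidean projection onto $S$. The dual cone of $W$ is $W^\circ=\{y:w^\top y\ge0\ \forall w\in W\}$. The standard Gaussian measure is $\gamma$. We count real arithmetic operations, elementary functions, Gaussian samples and oracle calls at unit cost.

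**Gaussian smoothing.** Let $(G_t)$ be a standard Brownian motion in $\mathbb R^d$. For a Borel function $h\ge0$ of at most linear growth, put
$$h_t(x):=-\log\mathbb E\,e^{-h(x+G_t)}.$$
Then $(h_t)_s=h_{t+s}$, and $0\le h_t(x)\le\mathbb Eh(x+G_t)$ by Jensen's inequality.

Throughout, $\phi\ge0$ is such a function, and $\psi\ge0$ is convex and $L$-Lipschitz. The convex conjugate of $\psi_t$ is $\psi_t^*(g)=\sup_y\{g^\top y-\psi_t(y)\}$. The next two lemmas are standard, and Appendix A contains their proofs.

**Lemma 2.1.** *For $t>0$, the function $\psi_t^*$ is $t$-strongly convex and is infinite outside $B(0,L)$. Moreover, $\psi_t(x)\ge\mathbb E\psi(x+G_t)-tL^2/2$.*

**Lemma 2.2.** *Let $s,t>0$, and let $G$ be a Brownian motion with respect to a filtration $(\mathcal F_\tau)_{0\le\tau\le s}$.*

*(a) For every bounded progressively measurable process $u$,*
$$\phi_{t+s}(x)\le\mathbb E\Big[\phi_t\Big(x+G_s+\int_0^su\Big)+\frac12\int_0^s\|u\|^2\Big].$$

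*(b) Let $\xi$ be $\mathcal F_s$-measurable with $\psi_t^*(\xi)$ integrable, and put $M(\tau)=\mathbb E[\xi\mid\mathcal F_\tau]$. Then*
$$\psi^*_{t+s}(\mathbb E\xi)\le\mathbb E\Big[\psi_t^*(\xi)-\xi^\top G_s+\frac12\int_0^s\|M\|^2\Big].$$

## 3 Improper Volume Computation with an Improper Optimization Oracle

We use the model of Hazan et al. (2018). Let $\mathcal K,\mathcal K^*\subseteq B(0,R)$ be nonempty compact sets and let $W$ be a closed convex cone. An *improper oracle* is a Borel map $\mathcal O:W\to\mathcal K$ with
$$w^\top\mathcal O(w)\le\min_{x\in\mathcal K^*}w^\top x\qquad(w\in W).$$
Its answer depends on the query and not on earlier calls. Define
$$P:=\mathrm{CH}(\mathcal K)+W^\circ,\qquad P^*:=\mathrm{CH}(\mathcal K^*)+W^\circ.$$
The existence of the oracle implies $P^*\subseteq P$.

**The problem.** Take $W=\mathbb R^d$, so that $P$ and $P^*$ are the two convex hulls. For $f\in\mathbb R^d$ let $Z_f(S)=\int_Se^{-f^\top x}\,dx$. We want a number $\widehat Z$ with
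$$e^{-\epsilon}Z_f(P^*)\le\widehat Z\le e^{\epsilon}Z_f(P).\tag{1}$$
Volume is the case $f=0$.

**Approximation oracles.** Suppose that $P$ is a convex body containing the origin. An *$\alpha$-approximation oracle* returns $v\in P$ with $w^\top v\ge\alpha^{-1}\max_{x\in P}w^\top x$. After a change of sign, this is an improper oracle for the pair $(P,P/\alpha)$.

An exact oracle for $P/\alpha$ is an $\alpha$-approximation oracle for both $P$ and $P/\alpha$. Hence no number of calls can determine the volume to a factor better than $\alpha^d$.

**Non-negative objectives.** If $P\subseteq\mathbb R^d_+$ is down-closed, it is enough to have the oracle for $w\ge0$. For general $w$, query its positive part and set to zero the coordinates of the answer where $w_i<0$.

Covering problems are similar. Let $W=\mathbb R^d_+$ and $\mathcal K,\mathcal K^*\subseteq Q=[0,b]^d$. Querying the positive part and raising those coordinates to $b$ gives an improper oracle for $(P\cap Q,P^*\cap Q)$ in all directions.

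## 4 Efficient Gaussian Integration via Multilevel Picard Iteration

We first solve a version of the problem for functions. Section 4.1 defines the intermediate oracles, Section 4.2 builds them one scale at a time, and Section 4.3 counts the calls.

**Definition 4.1 (Minorant oracle).** A *minorant oracle* for $(\phi,\psi)$ is a Borel map that, given $x$, returns $(a,g)$ with
$$a\ge\phi(x)\qquad\text{and}\qquad a+g^\top(y-x)\le\psi(y)\quad\text{for all }y.$$

Its answers satisfy $0\le a\le\psi(x)$ and $\|g\|\le L$. The function $\phi$ need not be convex or close to $\psi$.

**Theorem 4.2.** *Let $L\ge1$, $A\ge\psi(0)$ and $\epsilon,\eta\in(0,1)$ be given. With a minorant oracle, one can compute in time $\mathrm{poly}(d,L,A,1/\epsilon,\log(1/\eta))$ a number that lies in $[\phi_1(0)-\epsilon,\ \psi_1(0)+\epsilon]$ with probability at least $1-\eta$.*

### 4.1 Estimators for the Smoothed Functions

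**Definition 4.3 (Estimator).** A *$(t,\delta)$-estimator* is a procedure that takes $x\in\mathbb R^d$, uses fresh randomness, and returns $\hat a\ge0$ and a uniformly bounded vector $\hat g$. For every $x$, the means $a=\mathbb E\hat a$ and $g=\mathbb E\hat g$ must satisfy
$$a\ge\phi_t(x),\tag{E1}$$
$$a+\psi_t^*(g)-g^\top x+\frac t2\,\mathbb E\|\hat g-g\|^2\le\delta.\tag{E2}$$

Condition (E2) allows a large variance, provided that the affine function $y\mapsto a+g^\top(y-x)$ lies correspondingly far below $\psi_t$. It implies
$$\|g\|\le L,\qquad a\le\psi_t(x)+\delta.\tag{2}$$

**Lemma 4.4.** *Returning the answer of the minorant oracle at $x+G_t$ is a $(t,tL^2)$-estimator.*

*Proof.* We have $a\ge\mathbb E\phi(x+G_t)\ge\phi_t(x)$. For every $y$ we have $\psi(y+G_t)\ge\hat a+\hat g^\top(y-x)$. Taking expectations and using Lemma 2.1 gives
$$\psi_t(y)\ge a+g^\top(y-x)-tL^2/2.$$
Thus $a+\psi_t^*(g)-g^\top x\le tL^2/2$. The variance term in (E2) is also at most $tL^2/2$. ∎

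### 4.2 Construction of an Estimator at the Next Scale

Fix $t>0$, and suppose that $\mathcal E_k$ is a $(t,\delta_k)$-estimator for $k=1,\dots,n$. Set
$$s=\frac t{100},\qquad N_\ell=2\cdot4^\ell,\qquad p_k=\frac{2^{k-1}}{2^n-1}.$$
The weights $p_k$ sum to one and satisfy $2^{k-n-1}\le p_k\le2^{k-n}$.

Algorithm 1 drives several *levels* with one Brownian path. Level $k$ forecasts the slope that level $k-1$ will receive at time $s$, and drifts in the opposite direction. The forecast is a sum of registers $\mu_{k,j}$, one for each difference of consecutive slopes.

> **Algorithm 1: A run of depth $m\le n$ from $x$**
>
> 1. Simulate a Brownian motion $G$ forward on $[0,s]$. For $1\le j<k\le m$, refresh the register $\mu_{k,j}$ at the times $is/N_{k-j}$, where $0\le i<N_{k-j}$. Simultaneous refreshes are performed in increasing order of $k$.
> 2. To refresh $\mu_{k,j}$, make $N_{k-j}$ copies of the current state of levels $1,\dots,j$, including the Brownian path so far. Continue each copy to completion as a run of depth $j$, with fresh randomness. Store the average of their values of $D_j$, defined in step 4, and discard the copies.
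> 3. Between refreshes, level $k$ uses the constant drift $u_k=-\Pi_{B(0,L)}\big(\sum_{j<k}\mu_{k,j}\big)$.
> 4. At time $s$, for $k=1,\dots,m$, compute
> $$X_k=x+G_s+\int_0^su_k,\qquad(\hat a_k,\hat g_k)=\mathcal E_k(X_k),\qquad D_k=\hat g_k-\hat g_{k-1},$$
> where $\hat g_0=0$.

The recursion terminates because copies have smaller depth. The path $G$ is needed at finitely many times, so the simulation is exact. No level affects a lower one. In particular, the first $j$ levels of any run are distributed as a run of depth $j$.

> **Algorithm 2: $\mathrm{Lift}(\mathcal E_1,\dots,\mathcal E_n)$ on input $x$**
>
> 1. Perform one run of depth $n$, and set $\hat a'=\sum_kp_k\big(\hat a_k+\frac12\int_0^s\|u_k\|^2\big)$.
> 2. For each $j\le n$, perform $50\cdot2^{n-j}$ new independent runs of depth $j$. Let $\overline D_j$ be the average of their values of $D_j$.
> 3. Return $\hat a'$ and $\hat g'=\sum_j\big(\sum_{k\ge j}p_k\big)\overline D_j$.

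**Theorem 4.5.** *Algorithm 2 is a $(t+s,\delta')$-estimator with $\delta'=\sum_kp_k\delta_k+2^{-n}tL^2$.*

The proof takes three lemmas. Fix $x$ and consider a run of depth $n$. Let $\mathcal F_\tau$ be generated by its Brownian path up to time $\tau$ and by all randomness used in refreshes at times at most $\tau$. Then $G$ is a Brownian motion for this filtration, and each $u_k$ is adapted. The randomness used by this run's final calls to $\mathcal E_1,\dots,\mathcal E_n$ is independent of $\mathcal F_s$.

Define
$$g_k=\mathbb E[\hat g_k\mid\mathcal F_s],\qquad M_k(\tau)=\mathbb E[\hat g_k\mid\mathcal F_\tau],\qquad\bar g=\sum_kp_kg_k.$$
By (2), all these vectors have norm at most $L$. The means of the output are $a'=\mathbb E\hat a'$ and, by telescoping, $g'=\mathbb E\hat g'=\mathbb E\bar g$.

We compare two measures of disagreement between the levels:
$$S=\sum_kp_k\,\mathbb E\|D_k\|^2,\qquad V=\sum_kp_k\,\mathbb E\|\hat g_k-\bar g\|^2.$$
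For a process $y$ on $[0,s]$, write $\|y\|_{\rm av}^2=\frac1s\mathbb E\int_0^s\|y\|^2$.

**Lemma 4.6 (Sampling error).** *We have $\sum_kp_k\|u_k+M_k\|_{\rm av}^2\le12S$ and $\mathbb E\|\hat g'-g'\|^2\le S/25$.*

*Proof.* Put $\Delta_j^2=\mathbb E\|D_j\|^2$ and $H_j(\tau)=\mathbb E[D_j\mid\mathcal F_\tau]$. Fix $j<k$, and write $N=N_{k-j}$ and $\tau_i=is/N$.

When $\mu_{k,j}$ is refreshed at $\tau_i$, levels $1,\dots,j$ have finished their refreshes at that time. Their state therefore determines the conditional law of $D_j$ given $\mathcal F_{\tau_i}$. Given that state, the copies are $N$ independent samples from this law. Hence
$$\mathbb E\|\mu_{k,j}(\tau_i)-H_j(\tau_i)\|^2\le\Delta_j^2/N.$$
For $\tau\in[\tau_i,\tau_{i+1})$, orthogonality of martingale increments gives
$$\mathbb E\|\mu_{k,j}(\tau)-H_j(\tau)\|^2\le\frac{\Delta_j^2}N+\mathbb E\|H_j(\tau_{i+1})\|^2-\mathbb E\|H_j(\tau_i)\|^2.$$
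On averaging over $\tau\in[0,s]$, the last two terms telescope. We obtain
$$\|\mu_{k,j}-H_j\|_{\rm av}^2\le2\Delta_j^2/N=4^{j-k}\Delta_j^2.$$

Now $M_k=\sum_{j\le k}H_j$ takes values in $B(0,L)$, so projecting the forecast onto that ball does not increase its distance to $M_k$. Also $\|H_k\|_{\rm av}\le\Delta_k$. By the triangle inequality,
$$\|u_k+M_k\|_{\rm av}\le\sum_{j\le k}2^{j-k}\Delta_j.$$
Since $p_k=2^{k-j}p_j$, this reads
$$\sqrt{p_k}\,\|u_k+M_k\|_{\rm av}\le\sum_{j\le k}2^{-(k-j)/2}\sqrt{p_j}\,\Delta_j.$$
Young's convolution inequality gives the first claim, because $(1-2^{-1/2})^{-2}<12$.

For the second claim, the independence of the runs in step 2 of Algorithm 2 gives
$$\mathbb E\|\hat g'-g'\|^2\le\sum_j\frac{\Delta_j^2}{50\cdot2^{n-j}}\le\frac S{25}.\qquad∎$$

**Lemma 4.7 (Gain from averaging).**
$$a'+\psi_{t+s}^*(g')-g'^\top x\le\sum_kp_k\delta_k+\frac s2\sum_kp_k\|u_k+M_k\|_{\rm av}^2-\frac t2V.$$

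*Proof.* By (E2) and $\hat a_k\ge0$, we have $-\psi_t(0)\le\psi_t^*(g_k)\le\delta_k+g_k^\top X_k$. So $\psi_t^*(g_k)$ is integrable, and by convexity so is $\psi_t^*(\bar g)$.

Apply (E2) at $X_k$, conditionally on $\mathcal F_s$, and take expectations:
$$\mathbb E\hat a_k\le\delta_k+\mathbb E\big[g_k^\top X_k-\psi_t^*(g_k)\big]-\frac t2\mathbb E\|\hat g_k-g_k\|^2.$$
Since $u_k$ is adapted, $\mathbb E\big[g_k^\top\int u_k\big]=\mathbb E\int M_k^\top u_k$. Adding $\frac12\mathbb E\int\|u_k\|^2$ and completing the square gives
$$\begin{aligned}\mathbb E\Big[\hat a_k+\frac12\int_0^s\|u_k\|^2\Big]\le{}&\delta_k+\frac s2\|u_k+M_k\|_{\rm av}^2-\frac t2\mathbb E\|\hat g_k-g_k\|^2\\&+\mathbb E\Big[g_k^\top(x+G_s)-\psi_t^*(g_k)-\frac12\int_0^s\|M_k\|^2\Big].\end{aligned}\tag{3}$$

Let $\overline M=\sum_kp_kM_k$, so that $\overline M(\tau)=\mathbb E[\bar g\mid\mathcal F_\tau]$. Lemma 2.1 and Jensen's inequality give
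$$\sum_kp_k\psi_t^*(g_k)\ge\psi_t^*(\bar g)+\frac t2\sum_kp_k\|g_k-\bar g\|^2,\qquad\sum_kp_k\|M_k\|^2\ge\|\overline M\|^2.$$
By Lemma 2.2(b) with $\xi=\bar g$, the $p$-average of the second line of (3) is therefore at most
$$g'^\top x-\psi_{t+s}^*(g')-\frac t2\sum_kp_k\,\mathbb E\|g_k-\bar g\|^2.$$
Finally, $\bar g$ is $\mathcal F_s$-measurable, so
$$\mathbb E\|\hat g_k-g_k\|^2+\mathbb E\|g_k-\bar g\|^2=\mathbb E\|\hat g_k-\bar g\|^2.$$
Averaging (3) with weights $p_k$ proves the lemma. ∎

**Lemma 4.8.** *$S\le6V+2p_1L^2$.*

*Proof.* Put $V_k=\mathbb E\|\hat g_k-\bar g\|^2$ for $0\le k\le n$. Then $\mathbb E\|D_k\|^2\le2V_k+2V_{k-1}$. Multiply by $p_k$ and sum, using $V_0\le L^2$ and $p_k=2p_{k-1}$ for $k\ge2$. ∎

*Proof of Theorem 4.5.* By construction, $\hat a'\ge0$ and $\hat g'$ is uniformly bounded. By (E1) for $\mathcal E_k$ and Lemma 2.2(a),
$$\mathbb E\Big[\hat a_k+\frac12\int_0^s\|u_k\|^2\Big]\ge\mathbb E\Big[\phi_t(X_k)+\frac12\int_0^s\|u_k\|^2\Big]\ge\phi_{t+s}(x).$$
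Averaging over $k$ gives (E1) at scale $t+s$.

By Lemmas 4.6 and 4.7, the left side of (E2) at scale $t+s$ is at most
$$\sum_kp_k\delta_k+\Big(6s+\frac{t+s}{50}\Big)S-\frac t2V.$$
The coefficient of $S$ is $0.0802\,t<t/12$. By Lemma 4.8, the last two terms sum to at most $tp_1L^2/6\le2^{-n}tL^2$. ∎

**Remark.** The proof never shows that $S$ is small. This resembles the trade-off found by Hazan et al. (2018), where each additional separating hyperplane lowers the regret bound. Here each disagreement between levels lowers the duality gap.

### 4.3 The Oracle Complexity of the Recursion

**Lemma 4.9.** *If each $\mathcal E_k$ makes at most $C\cdot256^k$ calls to the minorant oracle, then Algorithm 2 makes at most $128C\cdot256^n$.*

*Proof.* Let $Q_k$ be the maximum number of calls in a run of depth $k$, with $Q_0=0$. The schedule of calls is deterministic, and continuing a copy costs no more than a whole run. The register $\mu_{k,j}$ uses $N_{k-j}^2=4\cdot16^{k-j}$ copies in total. Thus
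$$Q_k\le Q_{k-1}+C\cdot256^k+4\sum_{j<k}16^{k-j}Q_j.$$
Induction gives $Q_k\le2C\cdot256^k$, since $\frac2{256}+1+\frac8{15}<2$. The number of calls in Algorithm 2 is at most
$$Q_n+50\sum_j2^{n-j}Q_j\le2C\cdot256^n\Big(1+50\cdot\frac{128}{127}\Big)\le128C\cdot256^n.\qquad∎$$

*Proof of Theorem 4.2.* Put $J=\lceil\log_{1.01}(4L^2/\epsilon)\rceil$ and $t_i=1.01^{i-J}$. Then $t_J=1$ and $t_0L^2\le\epsilon/4$. For every $n\ge1$, let $\mathcal E_{0,n}$ be the estimator of Lemma 4.4 at scale $t_0$. For $i<J$, define
$$\mathcal E_{i+1,n}=\mathrm{Lift}(\mathcal E_{i,1},\dots,\mathcal E_{i,n}).$$

*Accuracy.* We claim that $\mathcal E_{i,n}$ is a $(t_i,\delta_{i,n})$-estimator, where
$$\delta_{i,n}=\epsilon/4+4^i(3/4)^nL^2.$$
This holds for $i=0$. For the induction step, note that
$$\sum_{k\le n}p_k(3/4)^k\le\sum_{k\le n}2^{k-n}(3/4)^k\le3(3/4)^n.$$
Theorem 4.5 therefore gives error at most $\epsilon/4+(3\cdot4^i+1)(3/4)^nL^2\le\delta_{i+1,n}$.

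Choose the least $n$ with $4^J(3/4)^nL^2\le\epsilon/4$. By (E1) and (2), the first output $\hat a$ of $\mathcal E_{J,n}(0)$ satisfies
$$\phi_1(0)\le\mathbb E\hat a\le\psi_1(0)+\epsilon/2.$$

*Cost.* Both $J$ and $n$ are $O(\log(2L/\epsilon))$. By Lemma 4.9, one execution makes at most $128^J256^n=(2L/\epsilon)^{O(1)}$ oracle calls. Every run or copy has at most $N_n$ time steps and ends by calling an estimator of the preceding scale. At each scale, the number of runs and copies is therefore at most the total number of oracle calls. So the total time is polynomial.

*Concentration.* Each point sent to the minorant oracle is a sum of Brownian increments and drifts, over a deterministic sequence of intervals of total length one. Consequently,
$$\text{each query has the form }Y+b,\quad\text{where }Y\sim\gamma\text{ and }\|b\|\le L.\tag{4}$$
The value returned there is at most $A+L\|Y\|+L^2$.

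Unrolling step 1 of Algorithm 2 writes $\hat a$ as a convex combination with deterministic weights. Each term is one such value plus a drift cost in $[0,L^2/2]$. Hence
$$(\mathbb E\hat a^2)^{1/2}\le A+L\sqrt d+2L^2.$$
A median of means of $O\big((A+L\sqrt d+L^2)^2\epsilon^{-2}\log(2/\eta)\big)$ independent executions estimates $\mathbb E\hat a$ to within $\epsilon/2$, with probability at least $1-\eta$. ∎

## 5 Efficient Improper Volume Computation via Gaussian Integration

We now return to the oracle $\mathcal O$ and the sets $P^*\subseteq P$ of Section 3.

### 5.1 Gaussian Measure for General Cones

In this subsection $W$ is any closed convex cone with an exact separation oracle. We assume that $W\cap B(0,1)$ contains a ball of known radius $\omega>0$. The following lemma is proved in Appendix B.

**Lemma 5.1.** *Given $x\in\mathbb R^d$ and $\delta>0$, a deterministic procedure does one of the following in time $\mathrm{poly}\big(d,\log\frac{R+\|x\|+2\delta}{\delta\omega}\big)$:*

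1. *it correctly reports that $\mathrm{dist}(x,P)\le2\delta$;*
2. *it returns $w$ with $\|w\|\le1$ and $w^\top(y-x)\ge\delta$ for all $y\in P^*$.*

**Theorem 5.2.** *Suppose that $\mathcal K^*\subseteq B(0,\rho)$ for a known $\rho$. Let $\epsilon,\eta\in(0,1)$ and $\delta,\zeta\in(0,1/3)$. In expected time $\mathrm{poly}\big(d,\rho,\frac1\epsilon,\frac1\delta,\log\frac{1+R}{\omega\zeta\eta}\big)$ one can compute $\hat p$ such that, with probability at least $1-\eta$,*
$$e^{-\epsilon}\gamma(P^*)\le\hat p\le e^\epsilon\big(\gamma(P+B(0,2\delta))+\zeta\big).$$

*Proof.* Put $L=\delta^{-1}\log(1/\zeta)$, and define
$$\psi(x)=L\,\mathrm{dist}(x,P^*),\qquad\phi(x)=L\delta\cdot\mathbf 1\{\mathrm{dist}(x,P)>2\delta\}.$$
On a query $x$, apply Lemma 5.1. Answer $(0,0)$ in the first case and $(L\delta,-Lw)$ in the second.

The first answer is valid because $\phi(x)=0$ and $\psi\ge0$. In the second case $L\delta\ge\phi(x)$. The function $y\mapsto L\delta-Lw^\top(y-x)$ is $L$-Lipschitz and non-positive on $P^*$, so it lies below $\psi$. We have thus built a minorant oracle.

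Apply Theorem 4.2 with $A=L\rho$, and let $\hat p$ be the exponential of minus its output. The guarantee follows from
$$e^{-\psi_1(0)}\ge\gamma(P^*),\qquad e^{-\phi_1(0)}\le\gamma(P+B(0,2\delta))+\zeta.$$
By (4), each use of Lemma 5.1 takes polynomial expected time. ∎

### 5.2 Rounding with a Barycentric Spanner

From now on $W=\mathbb R^d$, and we are given a ball $B(x_0,r)\subseteq P$. Put $\Gamma=d!\,(2R/r)^d$.

**Lemma 5.3.** *In time $\mathrm{poly}(d,\log(R/r))$ one can find affine coordinates in which*
$$B(0,1)\subseteq P\subseteq B(0,3d^{3/2}\Gamma),\qquad P^*\subseteq B(0,5d^{3/2}).$$

*Proof.* Maintain a simplex in $P$ with vertices $v_0,\dots,v_d$, starting from $x_0,x_0+re_1,\dots,x_0+re_d$. Let $\beta_i$ be its barycentric coordinates. Replacing $v_i$ by $v$ multiplies the volume of the simplex by $|\beta_i(v)|$.

Query $\mathcal O$ at $\pm\nabla\beta_i$ for $1\le i\le d$. If an answer $v$ has $|\beta_i(v)|>2$, replace $v_i$ by $v$ and repeat. The volume starts at $r^d/d!$ and never exceeds $(2R)^d$, so there are at most $\log_2\Gamma$ replacements.

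At termination, the oracle guarantee gives $|\beta_i|\le2$ on $P^*$ for $1\le i\le d$. The same volume comparison gives $|\beta_i|\le\Gamma$ on $P$. Take the coordinates $z_i=2d\beta_i-1$. The two outer bounds follow. The simplex becomes $\{z:z_i\ge-1,\ \sum_iz_i\le d\}$, which contains $B(0,1)$. ∎

### 5.3 Volumes and Log-Linear Integrals

**Theorem 5.4.** *Let $\mathcal O$ be an improper oracle for $(\mathcal K,\mathcal K^*)$ with $W=\mathbb R^d$, and let balls $B(x_0,r)\subseteq\mathrm{CH}(\mathcal K)\subseteq B(0,R)$ be given. For $f\in\mathbb R^d$ and $\epsilon,\eta\in(0,1)$, one can compute $\widehat Z$ such that*
$$e^{-\epsilon}\int_{\mathrm{CH}(\mathcal K^*)}e^{-f^\top x}dx\ \le\ \widehat Z\ \le\ e^{\epsilon}\int_{\mathrm{CH}(\mathcal K)}e^{-f^\top x}dx$$
*with probability at least $1-\eta$. The expected time is $\mathrm{poly}\big(d,\log\frac Rr,R\|f\|,\frac1\epsilon,\log\frac1\eta\big)$.*

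*Proof.* Put $F=2R\|f\|$, and pass to the coordinates of Lemma 5.3. An invertible affine change preserves the oracle guarantee. It replaces $f$ by a new vector, which we again call $f$, and multiplies both integrals by the same known constant.

The new origin lies in $P$, so $|f^\top z|\le F$ on $P$. Since $B(0,1)\subseteq P$, we have $\|f\|\le F$. Jensen's inequality on that ball gives
$$Z_f(P)\ge\mathrm{Vol}(B(0,1))\ge d^{-d/2}.$$

Let $\sigma^2=25d^3/\epsilon$, let $\nu=N(-\sigma^2f,\sigma^2I)$, and put $C=(2\pi\sigma^2)^{d/2}e^{\sigma^2\|f\|^2/2}$. For every measurable set $U$,
$$C\nu(U)=\int_Ue^{-f^\top z-\|z\|^2/(2\sigma^2)}dz.$$
As $P^*\subseteq B(0,5d^{3/2})$, this gives
$$C\nu(P^*)\ge e^{-\epsilon/2}Z_f(P^*).\tag{5}$$
Put $\theta=\epsilon/(4(d+F))$. By convexity, $P+B(0,\theta)\subseteq(1+\theta)P$. Hence
$$C\nu(P+B(0,\theta))\le(1+\theta)^d\int_Pe^{-(1+\theta)f^\top z}dz\le e^{\epsilon/4}Z_f(P).\tag{6}$$

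The map $z\mapsto(z+\sigma^2f)/\sigma$ sends $\nu$ to $\gamma$. It sends $\mathcal K^*$ into $B(0,\rho)$, where $\rho=1+\sigma F$. In these coordinates, apply Theorem 5.2 with accuracy $\epsilon/2$ and
$$\omega=1,\qquad\delta=\frac\theta{2\sigma},\qquad\zeta=\frac{\epsilon\,d^{-d/2}}{4C}.$$
The quantities $\rho$, $1/\delta$, $\log(1/\zeta)$ and the logarithm of the new outer radius are all polynomially bounded.

Return $\widehat Z=C\hat p$. By (5) and (6), with probability at least $1-\eta$,
$$e^{-\epsilon}Z_f(P^*)\le\widehat Z\le e^{\epsilon/2}\big(e^{\epsilon/4}+\epsilon/4\big)Z_f(P)\le e^\epsilon Z_f(P).\qquad∎$$

Take $f=0$ and accuracy $\epsilon/2$, and multiply the output by $e^{-\epsilon/2}$. With the reductions of Section 3, this gives the following.

**Corollary 5.5.** *Let $P$ be a convex body containing the origin, with given balls $B(x_0,r)\subseteq P\subseteq B(0,R)$. From an $\alpha$-approximation oracle for $P$ one can compute, with probability at least $1-\eta$, a number $\widehat V$ satisfying*
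$$\frac{\mathrm{Vol}(P)}{e^\epsilon\alpha^d}\le\widehat V\le\mathrm{Vol}(P).$$
*The expected time is $\mathrm{poly}(d,\log(R/r),1/\epsilon,\log(1/\eta))$. If $P\subseteq\mathbb R^d_+$ is down-closed, the oracle is needed only for non-negative objectives.*

Thus the volume radius $\mathrm{Vol}(P)^{1/d}$ inherits every approximation ratio available for linear maximization. This includes ratios proved for greedy and local search algorithms, which come with no convex relaxation on which to run a random walk.

## 6 A Lower Bound for Approximate Value Oracles

With exact answers, the support function $h_P(w)=\max_{x\in P}w^\top x$ alone suffices for volume computation (Grötschel et al., 1988; Dyer et al., 1991). With approximate answers it does not. The proof hides the body inside the permitted error, in the manner of Singer and Vondrák (2015).

**Theorem 6.1.** *There is a universal $c>0$ with the following property. Let $d$ be even, $\alpha\in(1,2]$ and $M>1$. Consider ellipsoids $E$ with $B(0,\frac1{2M^2})\subseteq E\subseteq B(0,2)$, accessed through a function $\tilde h$ with $h_E/\alpha\le\tilde h\le h_E$. Suppose that on every such input an algorithm returns a number in $(M^{-d}\mathrm{Vol}(E),\mathrm{Vol}(E)]$ with probability at least $2/3$. Then it makes at least $\frac16e^{c(\alpha-1)^2d}$ queries in the worst case.*

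*Proof.* The first instance is the unit ball, with $\tilde h(w)=\|w\|/\sqrt\alpha$. For the second, take a uniformly random subspace $U$ of dimension $d/2$, put $\kappa=M^{-4}/2$, and define $E$ by
$$h_E(w)^2=(2-\kappa)\|\Pi_Uw\|^2+\kappa\|\Pi_{U^\perp}w\|^2.$$
Its oracle answers $\|w\|/\sqrt\alpha$ whenever that is valid, and $h_E(w)$ otherwise. We have
$$\mathrm{Vol}(E)=(\kappa(2-\kappa))^{d/4}\,\mathrm{Vol}(B(0,1))\le M^{-d}\,\mathrm{Vol}(B(0,1)),$$
so no output is correct for both instances.

For a unit vector $w$, the two oracles agree if $1/\alpha\le h_E(w)^2\le\alpha$. Since
$$h_E(w)^2-1=(2-2\kappa)\big(\|\Pi_Uw\|^2-\tfrac12\big),$$
they agree whenever $\big|\|\Pi_Uw\|^2-\frac12\big|\le(\alpha-1)/4$. By concentration on the sphere, this fails for a fixed $w$ with probability at most $2e^{-c(\alpha-1)^2d}$.

Run the algorithm on both instances with the same random bits. Its queries on the ball are independent of $U$. If it makes at most $q$ queries, the executions differ with probability at most $2qe^{-c(\alpha-1)^2d}$. Correctness requires this probability to be at least $1/3$. ∎

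## 7 Conclusion and Open Problems

An improper optimization oracle supports volume computation and log-linear integration in polynomial time, with the best guarantee that its answers allow. The algorithm needs neither a convex body consistent with the oracle nor convergence of its own iterates.

Two questions remain. The first is whether a polynomial of small degree, comparable to that of random walks, is possible. The second concerns oracles with memory. Lemma 4.6 uses the fact that a copy of a run has the same law as the original, and we do not know whether (1) can be achieved when the oracle adapts its answers to earlier calls.

# Appendix

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* The convolution of two log-concave functions is log-concave (Prékopa, 1973), so $\psi_t$ is convex. It is smooth, and it is $L$-Lipschitz directly from its definition. Up to an additive constant,
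$$\frac{\|x\|^2}{2t}-\psi_t(x)=\log\int e^{x^\top y/t-\|y\|^2/(2t)-\psi(y)}dy,$$
which is convex in $x$. Thus $0\preceq\nabla^2\psi_t\preceq I/t$.

The conjugate of a convex function with $1/t$-Lipschitz gradient is $t$-strongly convex. The conjugate of an $L$-Lipschitz function is infinite outside $B(0,L)$. The last claim is the Gaussian concentration inequality $\log\mathbb Ee^{h(G_t)-\mathbb Eh(G_t)}\le tL^2/2$ for $L$-Lipschitz $h$ (Boucheron et al., 2013, Theorem 5.5), applied to $h=-\psi(x+\cdot)$. ∎

*Proof of Lemma 2.2.* (a) Put $X=x+G_s+\int_0^su$ and
$$\Lambda=\exp\Big(-\int_0^su^\top dG-\frac12\int_0^s\|u\|^2\Big).$$
By Girsanov's theorem, $X$ has law $N(x,sI)$ under the measure with density $\Lambda$. The stochastic integral has mean zero, so Jensen's inequality gives
$$e^{-\phi_{t+s}(x)}=\mathbb E\big[\Lambda e^{-\phi_t(X)}\big]\ge\exp\Big(-\mathbb E\Big[\phi_t(X)+\frac12\int_0^s\|u\|^2\Big]\Big).$$

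(b) Fix $y$, and solve
$$dY_\tau=v(\tau)\,d\tau+dG_\tau,\qquad Y_0=y,\qquad v(\tau)=-\nabla\psi_{t+s-\tau}(Y_\tau).$$
The drift is bounded and uniformly Lipschitz in space, so there is a strong solution.

The heat equation for $e^{-\psi_t}$ gives $\partial_t\psi_t=\frac12\Delta\psi_t-\frac12\|\nabla\psi_t\|^2$. Itô's formula applied to $\psi_{t+s-\tau}(Y_\tau)$ then yields
$$\psi_{t+s}(y)=\mathbb E\Big[\psi_t(Y_s)+\frac12\int_0^s\|v\|^2\Big].$$
Note that $\|\xi\|\le L$ almost surely. Using $\psi_t(Y_s)\ge\xi^\top Y_s-\psi_t^*(\xi)$ and the adaptedness of $v$, we get
$$\psi_{t+s}(y)\ge(\mathbb E\xi)^\top y+\mathbb E\Big[\xi^\top G_s-\psi_t^*(\xi)+\int_0^s\Big(M^\top v+\frac12\|v\|^2\Big)\Big].$$
The last integrand is at least $-\frac12\|M\|^2$. Rearrange and take the supremum over $y$. ∎

## B Proof of Lemma 5.1

Let $W_1=W\cap B(0,1)$, and define
$$\mathcal C=\{w\in W_1:\ w^\top(v-x)\ge\delta\ \text{ for all }v\in\mathcal K\},\qquad\theta=\frac\delta{R+\|x\|+2\delta}.$$

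We first show that if $\mathrm{dist}(x,P)>2\delta$, then $\mathcal C$ contains a ball of radius $\theta\omega$. Let $h$ be the unit vector from $x$ towards $\Pi_P(x)$. It satisfies $h^\top(y-x)>2\delta$ for all $y\in P$. Since $P+W^\circ=P$, we have $h\in W^{\circ\circ}=W$. For $w'\in W_1$ and $v\in\mathcal K$,
$$((1-\theta)h+\theta w')^\top(v-x)\ge2\delta-\theta(2\delta+R+\|x\|)=\delta.$$
Thus $(1-\theta)h+\theta W_1\subseteq\mathcal C$, which proves the claim.

Now run the central-cut ellipsoid method from $B(0,1)$, keeping $\mathcal C$ inside the ellipsoid. If the center $w$ lies outside $W_1$, cut with a hyperplane separating it from $W_1$. Otherwise let $v=\mathcal O(w)$ and proceed as follows.

- If $w^\top(v-x)\ge\delta$, return $w$. This is valid because $w^\top y\ge w^\top v$ for all $y\in P^*$.
- If $v=x$, report the first outcome, since $x\in P$.
- Otherwise cut with the normal $v-x$. This is valid because $(w'-w)^\top(v-x)>0$ for every $w'\in\mathcal C$.

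Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+2)}$. After $O(d^2\log(1/(\theta\omega)))$ cuts, its volume is smaller than that of a ball of radius $\theta\omega$. By the claim, $\mathrm{dist}(x,P)\le2\delta$, and we report the first outcome. ∎
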